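# Nonparametric Mean-CVaR Quota-share Reinsurance under Strong Mixing: Convergence Rates Free of the Number of Lines

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun, Weng and Zhang proved that a linear programming model and a kernel-based model for quota-share reinsurance are consistent for α-mixing data when the number $p$ of lines is fixed. We prove finite-sample bounds that do not depend on $p$. We assume stationary losses whose $L^s$ norms sum to at most one for some $s>1$, polynomial mixing, and reinsurance loadings bounded above and away from zero. No density is required.

Up to the smoothing bias, both models estimate the best CVaR at the minimax rate, which we determine for every $s$ and every mixing exponent. Up to the same bias, their treaties are consistent uniformly in $p$, at a logarithmic rate in the sample size $T$. For the linear program this cannot be improved beyond the power of the logarithm, even with bounded losses and $O(\log^6T)$ lines.

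Averaging over blocks restores a polynomial rate, which is $T^{-1/4}$ under the original moment and mixing conditions. If $s>2$, the mixing is geometric and bounds on the $L^s$ norms are known, a sequence of kernel-based programs selects a treaty at the minimax rate $T^{-1/2}$, uniformly in $p$.

**Keywords:** Quota-share reinsurance, Mean-CVaR, Nonparametric model, α-mixing process, Dimension-free bound, Minimax rate

## 1. Introduction

Under a quota-share treaty an insurer cedes a fixed fraction of the claims in each line of business. The theory of optimal reinsurance, which goes back to Borch (1960), mostly takes the loss distribution as known. Tan and Weng (2014) optimized directly over the data. Sun, Weng and Zhang (2017), hereafter SWZ, applied this approach to minimizing the Conditional Value-at-Risk (CVaR) of several lines under a profit constraint.

The main result of SWZ, their Proposition 6.1, makes two assertions about each of their two models. The empirical optimal value converges in probability to the best CVaR, and so does the true risk of the selected treaty. They assume more than two moments, sufficiently fast polynomial α-mixing, a smooth density and a fixed number $p$ of lines. The proposition gives no rate, and it does not cover portfolios in which $p$ is large relative to the length $T$ of the loss history.

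More is known under stronger dependence assumptions. For independent data, Lelong et al. (2024) prove a central limit theorem for a CVaR-constrained reinsurance portfolio, and Bartl and Tangpi (2020) give finite-sample rates. The Rademacher bounds of Lee et al. (2020) yield dimension-free rates for bounded independent losses. Mulumudi et al. (2026) treat heavy tails under exponential β-mixing, with bounds that grow with the dimension. The symmetrization and coupling arguments behind such bounds are not available under α-mixing.

For α-mixing data, the empirical process theorems of Andrews and Pollard (1994), Hansen (1996) and Ben Hariz (2005) impose conditions that tighten as the dimension grows. A recent preprint on geometric α-mixing (arXiv:2612.26461) works under an entropy condition. Lovas and Tukora (2026) bound a median-of-means estimator of the CVaR of a single α-mixing loss, and treat classes of functions by covering numbers. We know of no earlier bound for the present problem under α-mixing that is uniform in $p$.

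We obtain four results of this kind, with losses normalized as in the abstract.

1. Up to the smoothing bias, both SWZ models estimate the best CVaR at the exact minimax rate, for all moment orders $s>1$ and all polynomial mixing rates (Propositions 5.1(a) and 6.1).
2. Up to the same bias, their treaties converge at a logarithmic rate. Only the power of the logarithm can be improved, for the linear program and for the Gaussian kernel with bandwidth at most $T^{-1/5}$ (Propositions 5.1(b) and 6.2).
3. The average of linear programming solutions over blocks converges at a polynomial rate (Proposition 5.2).
4. With $s>2$, geometric α-mixing and known moment bounds, a localized kernel model attains the optimal rate $T^{-1/2}$ (Proposition 5.3).

The polynomial rates come from linearizing the objective at a point determined by the population. This device is familiar in stochastic convex optimization with independent data (Carmon et al., 2024). Averaging of block solutions is also a known method (Zhang et al., 2013), and the localization scheme is that of Feldman et al. (2020). What we add is their analysis under α-mixing, and an example showing that the original models need such a modification.

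Section 2 states the theoretical model and Section 3 the nonparametric ones. Section 4 compares their feasible sets. Section 5 proves the upper bounds, Section 6 proves the lower bounds, and Section 7 concludes. Appendix A contains technical lemmas and Appendix B the remaining proofs.

## 2. Theoretical Mean-CVaR Reinsurance Model

Let $\mathbf X=(X_1,\dots,X_p)$ be a vector of nonnegative losses with mean $\mu$. Line $i$ has insurance loading $\beta_i$ and reinsurance loading $\theta_i$, where $0<\beta_i<\theta_i$ and $0<\underline\theta\le\theta_i\le\bar\theta$. For a vector $c\in[0,1]^p$ of ceded fractions, put
$$L(c,x)=\sum_i(1-c_i)x_i,\qquad \zeta_i(c)=(1+\theta_i)c_i-(1+\beta_i),\qquad \Psi(c)=\sum_i(\beta_i-\theta_ic_i)\mu_i .$$
The insurer's exposure is $L(c,\mathbf X)+\zeta(c)'\mu$, and the expected profit is $\Psi(c)$.

Fix $\tau\in(0,1)$. By Rockafellar and Uryasev (2002), the CVaR of the exposure at level $1-\tau$ is
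$$R(c)=\min_{q\ge0}Q(c,q),\qquad Q(c,q)=q+\tau^{-1}\mathbb E(L(c,\mathbf X)-q)^++\zeta(c)'\mu. \tag{2.1}$$
Let $\Xi$ be the set of measurable $\xi:\mathbb R^p\to[0,1/\tau]$ with $\mathbb E\xi(\mathbf X)=1$. The dual representation of CVaR (Shapiro et al., 2009, Chapter 6) reads
$$R(c)=\max_{\xi\in\Xi}\ell_\xi(c),\qquad \ell_\xi(c)=\mathbb E[\xi(\mathbf X)L(c,\mathbf X)]+\zeta(c)'\mu. \tag{2.2}$$

Given a profit target $P$, assume that $\mathcal N=\{c\in[0,1]^p:\Psi(c)=P\}$ is nonempty. The best CVaR is
$$V=\min_{c\in\mathcal N}R(c)=Q(c^*,q^*),$$
where $(c^*,q^*)$ denotes a fixed solution. Comparison with $q=0$ gives $q^*\le\sum_i\mu_i/\tau$. We measure the error of a treaty by
$$\mathcal E(c)=|R(c)-V|+|\Psi(c)-P|.$$

## 3. Nonparametric Mean-CVaR Reinsurance Models

Let $\mathbf X_1,\dots,\mathbf X_T$ be the observations. Write $\mathbb E_Tg=T^{-1}\sum_tg(\mathbf X_t)$, and let $\bar X_i$ be the sample mean of line $i$.

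### 3.1. Linear Programming and Kernel-based Models

Let $K$ be a symmetric probability density with finite variance, and let $h\in[0,1]$ be nonrandom. Define
$$\phi_h(y)=\int(y-hu)^+K(u)\,du,\qquad f_h(c,q;x)=q+\tau^{-1}\phi_h(L(c,x)-q)+\zeta(c)'x .$$
The function $\phi_h$ is convex and 1-Lipschitz, and $\phi_h(y)\ge y^+=\phi_0(y)$. Put $\hat Q_h=\mathbb E_Tf_h$ and $Q_h=\mathbb Ef_h$.

Define $\hat\Psi$ by replacing $\mu_i$ with $\bar X_i$ in $\Psi$. Let $\hat P$ be the point of the interval $\hat\Psi([0,1]^p)$ nearest to $P$, and let $\hat{\mathcal N}=\{c\in[0,1]^p:\hat\Psi(c)=\hat P\}$. The model is
$$\hat V_h=\min\{\hat Q_h(c,q):c\in\hat{\mathcal N},\ q\ge0\}. \tag{3.1}$$
The minimum is attained because the objective is continuous and coercive in $q$. We write $(\hat c,\hat q)$ for any measurable solution.

Whenever the empirical constraint of SWZ is feasible, we have $\hat P=P$. Then (3.1) is their linear programming model if $h=0$ and their kernel-based model if $h>0$.

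### 3.2. Averaged Model

Given $1\le m\le T$, form $m$ consecutive blocks of length $\lfloor T/m\rfloor$. Solve (3.1) with $h=0$ on each block, using the same selection rule, and obtain $\hat c^{(1)},\dots,\hat c^{(m)}$. The averaged treaty is
$$c^{\rm av}=m^{-1}\sum_j\hat c^{(j)} .$$

### 3.3. Localized Kernel Model

This model takes as inputs $s>2$ and weights $\sigma_i>0$ with $\sum_i\sigma_i\le1$. For $T\ge64$ put
$$K(u)=\frac3{2\pi}\Big(\frac{\sin u}u\Big)^4,\quad h=T^{-1/2},\quad M=T^{1/(2s-2)},\quad J=\lceil\tfrac13\log_2T\rceil,\quad \lambda_j=4^jT^{-1/2}.$$
Take successive blocks $B_0,\dots,B_J$ of lengths $n_j=\lfloor2^{-j-2}T\rfloor$, leaving $\lfloor T/(2J)\rfloor$ unused observations between neighbours.

Compute $\hat{\mathcal N}$ from $B_0$ and put $\mathcal Z=\hat{\mathcal N}\times[0,1/\tau]$. For $j\ge1$, let $\hat F_j$ be the objective $\hat Q_h$ computed from $B_j$ after capping each loss of line $i$ at $M\sigma_i$. For $z=(c,q)$ write $\|z\|^2=\sum_i\sigma_ic_i^2+q^2$. Starting from $\hat z_0=0$, solve the convex programs
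$$\hat z_j=\arg\min_{z\in\mathcal Z}\Big\{\hat F_j(z)+\frac{\lambda_j}2\|z-\hat z_{j-1}\|^2\Big\},\qquad j=1,\dots,J. \tag{3.2}$$
The localized treaty $c^{\rm loc}$ is the $c$-component of $\hat z_J$.

## 4. Comparison of the Feasible Sets

Below, $C$ and $\kappa$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $\tau,\underline\theta,\bar\theta,K$ and the parameters $s,b,A$ of Assumption 5.1. They never depend on $p$ or $T$.

**Lemma 4.1.** *Let $x\in[0,\infty)^p$ and $\Psi_x(c)=\sum_i(\beta_i-\theta_ic_i)x_i$, and let $y\in\Psi_x([0,1]^p)$. For every $c\in[0,1]^p$ there is $\tilde c\in[0,1]^p$ with $\Psi_x(\tilde c)=y$ and*
$$\sum_i\theta_ix_i|c_i-\tilde c_i|=|\Psi_x(c)-y| .$$

*Proof.* Move from $c$ along the segment to $(1,\dots,1)$ if $\Psi_x(c)>y$, and to $0$ otherwise. Stop when $\Psi_x=y$. All coordinates move in the same direction, which gives the identity. □

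Put $\delta=\sum_i|\bar X_i-\mu_i|$, so that $|\hat\Psi-\Psi|\le\bar\theta\delta$ on $[0,1]^p$. The point $\hat P$ lies between $P$ and $\hat\Psi(c^*)$, which differ by at most $\bar\theta\delta$. Hence
$$|\Psi(c)-P|\le2\bar\theta\delta\qquad\text{for all }c\in\hat{\mathcal N}. \tag{4.1}$$
Lemma 4.1 with $x=\bar X$ gives $c^\circ\in\hat{\mathcal N}$ such that
$$\sum_i(\bar X_i+\mu_i)|c_i^\circ-c_i^*|\le C\delta. \tag{4.2}$$
The functions $\Psi$, $R$, $\ell_\xi$ and $Q_h(\cdot,q)$ are $C$-Lipschitz for the distance $\sum_i\mu_i|c_i-\tilde c_i|$. So Lemma 4.1 with $x=\mu$ gives, for $G=R$ and for $G=\ell_\xi$,
$$G(c)\ge\min_{\mathcal N}G-C|\Psi(c)-P|\qquad\text{for all }c\in[0,1]^p. \tag{4.3}$$

## 5. Convergence Properties of the Nonparametric Models

### 5.1. Assumptions and Preliminaries

For $k\ge1$, let $\alpha(k)$ be the supremum of $|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|$ over all $j$, all $E\in\sigma(\mathbf X_t:t\le j)$ and all $E'\in\sigma(\mathbf X_t:t\ge j+k)$. Set $\alpha(0)=1$.

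**Assumption 5.1.**

(A1) The sequence $(\mathbf X_t)$ is strictly stationary with the marginal law of $\mathbf X$, and $\sum_i\|X_i\|_s\le1$ for some $s\in(1,\infty)$.

(A2) There are $A,b>0$ such that $\alpha(k)\le Ak^{-b}$ for all $k\ge1$.

The normalization in (A1) is a choice of monetary unit, so errors are measured relative to the size of the portfolio. The dependence between lines is arbitrary. Define
$$\epsilon_T=\begin{cases}T^{-1/2},&1/b+2/s<1,\\ T^{-1/2}(\log eT)^{1/(2b)},&1/b+2/s=1,\\ T^{-b(s-1)/(s(b+1))},&1/b+2/s>1.\end{cases}$$
Conditions (C1) and (C2) of SWZ fall in the first case.

**Lemma 5.1.** *Under Assumption 5.1, every measurable $g$ with $\|g(\mathbf X)\|_s<\infty$ satisfies*
$$\mathbb E|\mathbb E_Tg-\mathbb Eg(\mathbf X)|\le C\epsilon_T\|g(\mathbf X)\|_s .$$
*In particular, $\mathbb E\delta\le C\epsilon_T$.*

*Proof.* This is a scalar estimate of the kind developed in Rio (2017). Details are in Appendix B. □

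**Lemma 5.2.** *Under Assumption 5.1, for each nonrandom $\xi\in\Xi$ there is a random variable $\Delta_\xi\ge0$ with $\mathbb E\Delta_\xi\le C\epsilon_T$ such that*
$$\hat Q_h(c,q)\ge\ell_\xi(c)-\Delta_\xi\qquad\text{for all }c\in[0,1]^p,\ q\ge0 .$$

*Proof.* Put $e=(\mathbb E_T\xi-1)^+$, $\tilde\xi=\xi/(1+e)$ and $d=\sum_i|\mathbb E_T(\xi X_i)-\mathbb E(\xi X_i)|$. Then $0\le\tilde\xi\le1/\tau$ and $\mathbb E_T\tilde\xi\le1$. Since $\mathbb E(\xi L)\le1/\tau$,
$$q+\tau^{-1}\mathbb E_T\phi_h(L-q)\ge q+\mathbb E_T[\tilde\xi(L-q)]\ge\frac{\mathbb E(\xi L)-d}{1+e}\ge\mathbb E(\xi L)-d-\frac e\tau .$$
Take $\Delta_\xi=d+e/\tau+(1+\bar\theta)\delta$, and apply Lemma 5.1 to $\xi$ and to each $\xi X_i$. □

**Lemma 5.3.** *Under Assumption 5.1,*
$$\mathbb E\sup_{c\in[0,1]^p,\,q\ge0}|\hat Q_0(c,q)-Q(c,q)|\le C(\log eT)^{-(s-1)/s}.$$

*Proof.* See Appendix B. □

### 5.2. Convergence Results

Let $\omega(h)=Q_h(c^*,q^*)-V$ be the smoothing bias. It satisfies $0\le\omega(h)\le Ch$. If $L(c^*,\mathbf X)$ has a density bounded by $D$, then $\omega(h)\le CDh^2$, because $\int(\phi_h(y)-y^+)\,dy=\frac12h^2\int u^2K(u)\,du$.

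**Proposition 5.1.** *Under Assumption 5.1, the following hold for all $p$, $T$ and $h\in[0,1]$.*

*(a)* $\ \mathbb E|\hat V_h-V|\le C\epsilon_T+\omega(h)$.

*(b)* $\ \mathbb E\big[\,|Q(\hat c,\hat q)-V|+\mathcal E(\hat c)\big]\le C(\log eT)^{-(s-1)/s}+C\omega(h)$.

*Proof.* (a) By (4.2),
$$\hat V_h\le\hat Q_h(c^\circ,q^*)\le\hat Q_h(c^*,q^*)+C\delta .$$
Since $\|f_h(c^*,q^*;\mathbf X)\|_s\le C$, Lemma 5.1 gives $\mathbb E(\hat V_h-V)^+\le C\epsilon_T+\omega(h)$.

For the other direction, regard $\Xi$ as a convex weak\*-compact subset of $L^\infty$. The map $(\xi,c)\mapsto\ell_\xi(c)$ is affine and continuous in each argument. By (2.2) and the minimax theorem, some $\xi^*\in\Xi$ satisfies $\min_{\mathcal N}\ell_{\xi^*}=V$. Lemma 5.2, (4.3) and (4.1) now give
$$\hat V_h\ge\ell_{\xi^*}(\hat c)-\Delta_{\xi^*}\ge V-C\delta-\Delta_{\xi^*}.$$

(b) By (4.1), (4.3) and $\hat Q_0\le\hat Q_h$,
$$V-C\delta\le R(\hat c)\le Q(\hat c,\hat q)\le\hat V_h+\sup|\hat Q_0-Q| .$$
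Apply part (a), Lemma 5.3 and (4.1). □

**Remark 5.1.** For $h\to0$, Proposition 5.1 gives both assertions of Proposition 6.1 of SWZ, with the kernel taken to be a density. It does so for arbitrary growth of $p$, without their density condition, and with weaker moment and mixing conditions. Under their assumptions $\omega(h)=o(T^{-1/2})$, so (a) gives the rate $T^{-1/2}$ for both models.

Their Lemma 6.2 also states a uniform rate for fixed $p$. It is deduced from a convexity lemma that yields uniform convergence without a rate, and we do not use it.

The next result rests on the fact that the *mean* of $\hat c$ is accurate to order $\epsilon_T$, although $\hat c$ itself need not be.

**Proposition 5.2.** *Under Assumption 5.1, for all $p$ and $1\le m\le T$,*
$$\mathbb E\,\mathcal E(c^{\rm av})\le C\big(\epsilon_{\lfloor T/m\rfloor}+m^{-1/2}\big).$$
*If $\epsilon_T=T^{-\gamma}$, the choice $m=\lceil T^{2\gamma/(1+2\gamma)}\rceil$ gives the bound $CT^{-\gamma/(1+2\gamma)}$. This is $CT^{-1/4}$ when $1/b+2/s<1$.*

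*Proof.* Let $n=\lfloor T/m\rfloor$ and $\bar c=\mathbb E\hat c^{(1)}$. Since $\bar c$ is nonrandom, (2.2) provides a nonrandom $\xi$ with $R(\bar c)=\ell_\xi(\bar c)$. The function $\ell_\xi$ is affine. Lemma 5.2 and Proposition 5.1(a), applied to the first block, therefore give
$$R(\bar c)=\mathbb E\,\ell_\xi(\hat c^{(1)})\le V+C\epsilon_n .$$
By (4.1), $|\Psi(\bar c)-P|\le\mathbb E|\Psi(\hat c^{(1)})-P|\le C\epsilon_n$. Together with (4.3), this shows $\mathcal E(\bar c)\le C\epsilon_n$.

Let $\mathcal F_j$ be generated by the first $j$ blocks, and put $U_j=\hat c^{(j)}_i-\bar c_i$ for a fixed $i$. These variables are centred and bounded by one. Lemma A.1 gives $\mathbb E|\mathbb E[U_j|\mathcal F_{j-2}]|\le4\alpha(n)$, so Lemma A.2 yields
$$\mathbb E|c_i^{\rm av}-\bar c_i|\le2m^{-1/2}+4\alpha(n)\le C(m^{-1/2}+\epsilon_n).$$
Finally, $\mathcal E(c^{\rm av})\le\mathcal E(\bar c)+C\sum_i\mu_i|c_i^{\rm av}-\bar c_i|$ and $\sum_i\mu_i\le1$. □

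**Proposition 5.3.** *Suppose that (A1) holds with $s>2$, that the weights of Section 3.3 satisfy $\|X_i\|_s\le\sigma_i$, and that $\alpha(k)\le Ae^{-k/A}$ for $k\ge1$. Then, for all $p$ and $T\ge64$,*
$$\mathbb E\,\mathcal E(c^{\rm loc})\le CT^{-1/2}.$$

*Proof.* For nonrandom $z$ let $F(z)=\mathbb E\hat F_j(z)$, which does not depend on $j$. The function $F$ is convex, differentiable and $C$-Lipschitz for $\|\cdot\|$. Since $\sum_i\mathbb E(X_i-M\sigma_i)^+\le M^{1-s}$,
$$\sup|F-Q|\le C(h+M^{1-s})\le CT^{-1/2}. \tag{5.1}$$
Let $z_j$ solve (3.2) with $F$ in place of $\hat F_j$. It is determined by the blocks $B_0,\dots,B_{j-1}$.

*Step 1: stability.* Give the coordinate $q$ the index $0$ and set $\sigma_0=1$. Put $e(z)=\nabla\hat F_j(z)-\nabla F(z)$. Adding the optimality conditions for $z_j$ and $\hat z_j$, and using the monotonicity of $\nabla\hat F_j$, gives $\lambda_j\|\hat z_j-z_j\|^2\le e(z_j)'(z_j-\hat z_j)$. Hence
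$$\|\hat z_j-z_j\|^2\le\lambda_j^{-2}\sum_{i=0}^p e_i(z_j)^2/\sigma_i. \tag{5.2}$$

*Step 2: decoupling.* Let $G$ be the distribution function of $K$, and put $u=L(c,x)-q$. Then
$$\partial_{c_i}f_h=x_i\big(1+\theta_i-G(u/h)/\tau\big),\qquad \partial_qf_h=1-G(u/h)/\tau .$$
The $i$th partial derivative has $L^s$ norm at most $C\sigma_i$. By Lemma A.1 and Hölder's inequality, every nonrandom $z$ satisfies
$$\mathbb Ee_i(z)^2\le \frac{C\sigma_i^2}{n_j}\sum_{k\ge0}\alpha(k)^{1-2/s}\le\frac{C\sigma_i^2}{n_j}. \tag{5.3}$$

We extend (5.3) to the random point $z_j$. The Taylor coefficients of $\sin y/y$ are dominated in absolute value by those of $e^y$. Hence $G(y)=\sum_ka_ky^k$ with $\sum_k|a_k||y|^k\le Ce^{4|y|}$.

For capped losses, $u/h$ is a linear form in
$$v(z)=(1-c_1,\dots,1-c_p,\tau q)\in[0,1]^{p+1},$$
and the sup norms of its coefficients sum to at most $(M+1/\tau)/h$. Expanding in monomials gives
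$$e_i(z)^2=\sum_IH_I\,v(z)^I,\qquad\sum_I\|H_I\|_\infty\le\sigma_i^2e^{CM/h},$$
where each $H_I$ is a function of the block $B_j$.

Apply Lemma A.1 to each pair $H_I$, $v(z_j)^I$. The sum of the products of their means equals $\mathbb Ee_i(z)^2$ integrated against the law of $z_j$, and (5.3) bounds this. Therefore
$$\mathbb Ee_i(z_j)^2\le\frac{C\sigma_i^2}{n_j}+4\sigma_i^2e^{CM/h}\alpha(\lfloor T/(2J)\rfloor)\le\frac{C\sigma_i^2}{n_j}.$$
The last inequality holds because $M/h=T^{s/(2s-2)}$ with $s/(2s-2)<1$, while the gap is of order $T/\log T$. By (5.2),
$$\mathbb E\|\hat z_j-z_j\|^2\le C8^{-j}. \tag{5.4}$$

*Step 3: summation.* By the definition of $z_j$, we have $F(z_1)\le\min_{\mathcal Z}F+C\lambda_1$ and
$$F(z_{j+1})\le F(z_j)+\tfrac12\lambda_{j+1}\|z_j-\hat z_j\|^2 .$$
Also $F(\hat z_J)\le F(z_J)+C\|\hat z_J-z_J\|$. By (5.4) and $8^J\ge T$,
$$\mathbb E\big[F(\hat z_J)-\min_{\mathcal Z}F\big]\le CT^{-1/2}\Big(1+\sum_{j\ge1}2^{-j}\Big)+C8^{-J/2}\le CT^{-1/2}.$$

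Now let $\delta$ refer to $B_0$, so that $\mathbb E\delta\le CT^{-1/2}$. By (4.2), $\min_{\mathcal Z}Q\le V+C\delta$. With (5.1) and $R(c^{\rm loc})\le Q(\hat z_J)$, we obtain $\mathbb ER(c^{\rm loc})\le V+CT^{-1/2}$. Finally, (4.1) and (4.3) give $|\Psi(c^{\rm loc})-P|\le C\delta$ and $R(c^{\rm loc})\ge V-C\delta$. These three bounds prove the claim. □

## 6. Lower Bounds and Examples

In this section all lines have the same loadings $\beta<\theta$. The first result shows that the rates in Propositions 5.1(a) and 5.3 are optimal. Slowly moving Markov chains are a standard source of such examples (Doukhan et al., 1994).

**Proposition 6.1.** *Let $\tau(1+\theta)<1$ and $0<P\le\beta\tau/6$. There is $\kappa>0$, depending also on $\beta$ and $P$, such that for all $p$ and $T$, every estimator $\check V$ and every data-based treaty $\check c$,*
$$\sup\mathbb E|\check V-V|\ge\kappa\epsilon_T,\qquad\sup\mathbb E|R(\check c)-V|\ge\kappa\epsilon_T .$$
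*The suprema are over processes satisfying Assumption 5.1 with $\mathcal N\neq\emptyset$. With $T^{-1/2}$ in place of $\epsilon_T$, they may be restricted to independent data with $\|X_i\|_s\le1/p$.*

*Proof.* Let $X_i=Y/p$, where $Y\ge0$, $\|Y\|_s\le1$, $\mathbb P(Y>0)\le\tau$ and $\nu=\mathbb EY\ge\tau/6$. Then $\mathcal N\ne\emptyset$ and the CVaR of $Y$ is $\nu/\tau$. With $\rho=(1-\tau)/(\tau\theta)>1$, direct calculation gives
$$V=(\rho-1)P+\rho(\theta-\beta)\nu,\qquad R(c)-V=(\rho-1)\,\nu\Big(\beta-\frac\theta p\sum_ic_i-\frac P\nu\Big).$$
By Le Cam's two-point method, it suffices to find two such processes satisfying (A2) whose means differ by $\kappa\epsilon_T$ and whose sample laws have Kullback–Leibler divergence at most $1/4$.

Let $J$ be the largest integer with $2^{J(1+b)}\le T$, and let $\mathcal J\subset\{0,\dots,J\}$ have $N\ge1$ elements. For a small constant $a\in(0,1)$ and $j\in\mathcal J$, put
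$$\pi_j=a2^{-jb},\qquad y_j=(N\pi_j)^{-1/s},\qquad\eta_j=\tfrac14\big(2^{j(1+b)}/(TN)\big)^{1/2}\le\tfrac14 .$$
Let $B^j$ be independent stationary chains on $\{0,1\}$, where $B^j$ is redrawn with probability $2^{-j}$ at each step. A draw equals one with probability $\pi_j$ in the first process and $\pi_j(1+\eta_j)$ in the second. With a further independent sequence $B^*_t$ of independent Bernoulli$(\tau/2)$ variables, set
$$Y_t=\tfrac13\big(B_t^*+\max_{j\in\mathcal J}y_jB^j_t\big).$$

We have $\mathbb E(\max_jy_jB_t^j)^s\le2$, so the conditions on $Y$ hold for small $a$. Mixing coefficients of independent sequences are subadditive (Bradley, 2005, Theorem 5.1). Thus, for small $a$,
$$\alpha(k)\le2a\sum_{j\ge0}2^{-jb}e^{-k2^{-j}}\le Ak^{-b}.$$
Revealing all draws and their times can only increase the divergence. It is therefore at most $\sum_j(1+T2^{-j})\,2\pi_j\eta_j^2\le1/4$.

Couple the two marginal laws monotonically. The event that $B^j_t$ is the only nonzero chain in the second process, while all chains vanish in the first, has probability at least $\pi_j\eta_j/2$. So the means differ by at least
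$$\frac16\sum_{j\in\mathcal J}y_j\pi_j\eta_j=\kappa\,T^{-1/2}N^{-1/2-1/s}\sum_{j\in\mathcal J}2^{j(1-b+2b/s)/2}.$$
Take $\mathcal J=\{0\}$, $\{0,\dots,J\}$ and $\{J\}$ in the three respective cases defining $\epsilon_T$. The first choice gives independent data and the order $T^{-1/2}$ for every $s$. □

The second result shows that a logarithmic rate in Proposition 5.1(b) cannot be avoided.

**Proposition 6.2.** *Let $b>0$, $\theta=2\beta$ and $P=0$. For every sufficiently large $T$ there is a strictly stationary loss process with*
$$p\le C\log^6T,\qquad0\le X_i\le1/p,\qquad\alpha(k)\le2^bk^{-b},\qquad\mathcal N\neq\emptyset,$$
*such that, with probability at least $\kappa$, every solution of the linear programming model satisfies*
$$R(\hat c)-V\ge\kappa(\log T)^{-11}.$$
*The same holds for the kernel-based model with the Gaussian kernel and $h\le T^{-1/5}$.*

*Proof.* *Step 1: the losses.* Take the process $(Z_t,S_t)$ of Lemma A.3, and let $Z$ have the law of $Z_1$. There are $p=d(d-1)$ lines, indexed by $a=(i,j,\pm)$ with $i<j\le d$. Put
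$$\chi_a(z)=\pm z_iz_j,\qquad y_S(z)=\sum_{i\in S}z_i,\qquad\bar\chi_a(S)=\mathbb E[\chi_a(Z)\mid y_S(Z)=0].$$
Let $e_t$ be independent Bernoulli$(\rho)$ variables, independent of $(Z_t,S_t)$, where $\rho=\min\{\tau,(1-\tau)/8\}$. Define
$$4pX_{a,t}=\begin{cases}3+\chi_a(Z_t)-1/p,&\text{type I: }(e_t,e_{t+1})=(1,0),\\ 1-\chi_a(Z_{t-1}),&\text{type II: }(e_{t-1},e_t)=(1,0),\\ 1+\bar\chi_a(S_t),&\text{type III: neither of these, and }S_t\ne\emptyset,\\ 3,&\text{type IV: otherwise.}\end{cases}$$
For $k\ge3$, the coefficient $\alpha(k)$ of this process is at most that of $(Z_t,S_t)$ at lag $k-1$. This gives the stated mixing bound.

For retentions $w=1-c\neq0$, put
$$W=p^{-1}\sum_aw_a,\qquad U(z)=W^{-1}\sum_aw_a\chi_a(z),$$
so that $|U|\le p$. The retained loss $L$ equals $\frac34W+\frac W{4p}(U(Z_t)-1)$ in type I and $\frac34W$ in type IV. It is at most $W/2$ in types II and III.

*Step 2: the empirical constraint.* With probability at least $\kappa$, all of the following hold:

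- the event in Lemma A.3(iii) occurs, with set $S$;
- the time at which $S_t=S$ is of type III;
- $e_0=e_T=0$;
- the frequency $\hat\pi$ of type IV is at least $(1+\tau)/2$.

Work on this event. Let $\bar U=\mathbb E[U(Z)\mid y_S(Z)=0]$, with $w$ and $S$ held fixed, and let $\hat\nu=\sum_a\bar X_a\in[1/4,1]$. The $\chi$-terms of types I and II cancel in pairs, so $\mathbb E_TL=W(\hat\nu+\bar U/(4pT))$. Since $\hat\Psi=\theta(\mathbb E_TL-\hat\nu/2)$, empirical feasibility means
$$W\Big(\hat\nu+\frac{\bar U}{4pT}\Big)=\frac{\hat\nu}2. \tag{6.1}$$
On the feasible set, $W=1/2+O(1/T)$, and the objective equals $q+\tau^{-1}\mathbb E_T\phi_h(L-q)$ plus a constant.

*Step 3: the empirical solutions.* For the Gaussian kernel, let $v_0$ minimize $v+\hat\pi\phi_1(-v)/\tau$, with minimum $k_0$. Since $\tau\le\tau/\hat\pi\le2\tau/(1+\tau)$, we have $|v_0|\le C$. Keeping only the observations of type IV gives, for all $h\ge0$, $w$ and $q$,
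$$q+\tau^{-1}\mathbb E_T\phi_h(L-q)\ge\tfrac34W+hk_0. \tag{6.2}$$

We construct a point that almost attains (6.2). Put $u=1/(|S|-2)\in[1/d,1/4]$. Let $w^\dagger_{(i,j,\pm)}=(1\mp u)/2$ if $i,j\in S$, and let the other coordinates equal $1/2$. Then
$$U^\dagger=u(|S|-y_S^2),\qquad\bar U^\dagger=1+2u .$$
Multiply $w^\dagger$ by the factor in $(0,1]$ that makes (6.1) hold. This leaves $U^\dagger$ unchanged.

Since $\prod_{i\in S}Z_{i,t}=1$ and $|S|\equiv2\pmod4$, we have $y_S(Z_t)\equiv2\pmod4$. Thus $U^\dagger(Z_t)\le1-2u$ for all $t\le T$. Every observation not of type IV therefore has $L\le\frac34W^\dagger-\kappa/(pd)$.

Take $q=\frac34W^\dagger+hv_0$. If $h=0$, equality holds in (6.2). If $0<h\le T^{-1/5}$, the Gaussian tail bound shows that equality holds up to $o(T^{-2})$. Hence every solution has $W\le W^\dagger+o(T^{-2})$, and (6.1) gives
$$\bar U\ge\bar U^\dagger-o(p/T)\ge1+1/d. \tag{6.3}$$

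*Step 4: their true risk.* Type I has probability $\rho(1-\rho)\le\tau$, and type IV has probability at least $\tau$. So $q=\frac34W$ attains the minimum in (2.1), and the CVaR of $L$ is
$$\tfrac34W+\frac{\rho(1-\rho)W}{4p\tau}\,\mathbb E(U(Z)-1)^+ .$$
Put $\nu=\sum_a\mu_a$. The $\chi$-terms of types I and II cancel in expectation, and type III has probability at most $1/T$. Hence $\mathbb EL=W\nu+O(1/T)$.

The risk $R$ is the CVaR of $L$ minus $\mathbb EL+\theta(\mathbb EL-\nu/2)$. The point $w\equiv1/2$ is feasible and has $U=0$, so $V\le3/8-\nu/2$. For any empirical solution, (6.3) and Jensen's inequality now give
$$R(\hat c)-V\ge\frac{\kappa}{pd}\,\mathbb P(y_S(Z)=0)-\frac CT\ge\kappa d^{-7/2}-\frac CT .$$
Since $d\le C\log^3T$, the claim follows. □

**Remark 6.1.** No bound of the form $Cp^{a}T^{-a'}$ with $a'>0$ can therefore hold for the linear programming treaty under Assumption 5.1. In the same example with $b>1$, the optimal value has error $O(T^{-1/2})$ and the averaged treaty has error $O(T^{-1/4})$. The example has atoms and a growing number of lines, so it does not contradict SWZ.

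## 7. Concluding Remarks

When the number of lines is unrestricted, the two assertions of the SWZ theorem behave differently. The best CVaR is estimated at the rate of a single mean. The linear programming treaty is consistent, but in the worst case only at a logarithmic rate. Averaging gives a polynomial rate, and localization gives the optimal one under the conditions of Proposition 5.3.

Under polynomial mixing we have not determined the best treaty rate that holds uniformly in $p$. For $1/b+2/s<1$, our results place it between $T^{-1/2}$ and $T^{-1/4}$. The powers of the logarithm in Propositions 5.1(b) and 6.2 also do not match.

## Appendix A: Technical Lemmas

For a random variable $U$, let $\mathsf q_U(u)=\inf\{x\ge0:\mathbb P(|U|>x)\le u\}$.

**Lemma A.1** (Rio, 1993). *Let $U$ and $U'$ be square integrable and measurable with respect to σ-algebras $\mathcal F$ and $\mathcal F'$ with strong mixing coefficient $\alpha$. Then*
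$$|\mathrm{Cov}(U,U')|\le4\int_0^\alpha\mathsf q_U\mathsf q_{U'}\,du\le4\alpha\|U\|_\infty\|U'\|_\infty .$$
*In particular, taking $U$ to be a sign, $\mathbb E|\mathbb E[U'|\mathcal F]-\mathbb EU'|\le4\alpha\|U'\|_\infty$.*

**Lemma A.2.** *Let $U_1,\dots,U_m$ be centred, square integrable and adapted to $(\mathcal F_j)$, where $\mathcal F_j$ is trivial for $j\le0$. Then*
$$\mathbb E\Big|\sum_jU_j\Big|\le2\Big(\sum_j\mathbb EU_j^2\Big)^{1/2}+\sum_j\mathbb E\big|\mathbb E[U_j|\mathcal F_{j-2}]\big| .$$

*Proof.* The variables $U_j-\mathbb E[U_j|\mathcal F_{j-2}]$ with $j$ of a given parity are orthogonal, and each has second moment at most $\mathbb EU_j^2$. □

**Lemma A.3.** *Let $b>0$. For every sufficiently large $T$ there are $d\le C\log^3T$ and a strictly stationary sequence $(Z_t,S_t)_{t\in\mathbb Z}$, with $Z_t\in\{\pm1\}^d$ and $S_t\subset\{1,\dots,d\}$, having the following properties.*

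*(i) Its mixing coefficients satisfy $\alpha(k)\le(k+1)^{-b}$ for $k\ge1$.*

*(ii) $Z_t$ is uniform on $\{\pm1\}^d\setminus\{(1,\dots,1)\}$, and $\mathbb P(S_t\neq\emptyset)\le1/T$. Every nonempty $S_t$ has $|S_t|\ge6$ and $|S_t|\equiv2\pmod4$.*

*(iii) With probability at least $\kappa$, exactly one of $S_1,\dots,S_T$ is nonempty, and this set $S$ satisfies $\prod_{i\in S}Z_{i,t}=1$ for all $1\le t\le T$.*

*Proof.* *Construction.* Choose $J$ with $T\le2^J<2T$, and let $r=\lceil C_0\log T\rceil$, where $C_0=C_0(b)$ is large. Put $D=r(J+1)$ and $d=r(D+1)$. Let $\mathbb F$ be the field with $2^r$ elements. A basis over $\mathbb F_2$ identifies the additive group $\mathbb F^{D+1}$ with $\{\pm1\}^d$. The formula
$$(-1)^{\mathrm{Tr}(v\cdot z)}=\prod_{i\in S(v)}z_i$$
defines a bijection $v\mapsto S(v)$ from $\mathbb F^{D+1}$ to the subsets of $\{1,\dots,d\}$.

For each level $l=0,\dots,J$, a clock rings at each integer time with probability $2^{-l}$, all independently. Each ring creates a *key*, an independent uniform element of $\mathbb F^{D+1}$. At any time, the $r$ most recent keys of each level are *active*.

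Given the clocks and keys, draw the $Z_t$ independently, with $Z_t$ uniform among the nonzero vectors orthogonal to the $D$ keys active at time $t$. When clock $J$ rings at time $t$, the key $v$ created at its previous ring is *revealed*. Set $S_t=S(v)$ if this set has the size properties in (ii), and set $S_t=\emptyset$ in all other cases.

*Properties (ii) and (iii).* The law of $Z_t$ is invariant under invertible $\mathbb F$-linear maps, which gives (ii). Clock $J$ rings exactly once in $[1,T]$ with probability at least $1/(2e)$. The key then revealed is active throughout $[1,T]$. Its set has the required size with probability tending to $1/4$. This gives (iii).

*Mixing at lag one.* Let $E$ and $E'$ be events determined by the times $t\le0$ and $t\ge1$, respectively. Their conditional probabilities given the clocks depend only on the rings at times $t\le0$ and $t\ge1$, respectively, so they are independent. It therefore suffices to bound the expected conditional covariance of the two indicators given the clocks.

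Among the keys active at time $0$, let $y_l$ be the youngest and $o_l$ the oldest of level $l$. Call the clocks *good* if, for each $l\ge1$, the key $o_{l-1}$ was created no later than $y_l$. Given that at least one of the clocks $l-1$ and $l$ rings, clock $l$ is silent with probability at most $2/3$. So the clocks fail to be good with probability at most $J(2/3)^r$.

Fix good clocks. Given the $D$ keys active at time $0$, the events $E$ and $E'$ are independent. Let $f$ and $g$ be their conditional probabilities. The function $g$ does not depend on $o_0$, because clock $0$ rings at time $1$. To each other key $j$ assign a key $\pi(j)$ as follows.

- If $j$ is of level $l$ and $j\neq y_l$, put $\pi(j)=y_l$. At times $t\ge1$, the key $j$ is not revealed, and $\pi(j)$ is active whenever $j$ is.
- Put $\pi(y_l)=o_{l-1}$ for $l\ge1$, and $\pi(y_0)=o_0$. At times $t\le0$, the key $y_l$ is not revealed, and $\pi(y_l)$ is active whenever $y_l$ is.

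Write $v_j$ for the value of key $j$. The conditional law of $Z_t$ depends only on the span of the active keys. Hence $g$ in the first case, and $f$ in the second, is invariant under
$$v_j\mapsto v_j+av_{\pi(j)},\qquad a\in\mathbb F. \tag{A.1}$$

Write $f=\sum_If_I$ and $g=\sum_Ig_I$ for the Hoeffding decompositions over subsets $I$ of the $D$ keys. We claim that invariance of $f$ under (A.1) implies
$$\sum_{I\ni j,\ I\not\ni\pi(j)}\|f_I\|_2^2=\|\mathbb E_{\pi(j)}(f-\mathbb E_jf)\|_2^2\le2^{-r}, \tag{A.2}$$
where $\mathbb E_j$ averages over $v_j$.

To see this, expand $f$ in the characters $(-1)^{\mathrm{Tr}(x\cdot v_j)}$. By (A.1), the coefficient $\hat f(x)$ vanishes unless $x\cdot v_{\pi(j)}=0$. For $x\ne0$ this event has probability $2^{-r}$. The Cauchy–Schwarz inequality gives
$$|\mathbb E_{\pi(j)}\hat f(x)|^2\le2^{-r}\,\mathbb E_{\pi(j)}|\hat f(x)|^2,$$
and Parseval's identity proves (A.2). The same argument applies to $g$.

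Iterating $\pi$ from any key leads to $o_0$. Thus every nonempty $I\not\ni o_0$ contains some $j$ with $\pi(j)\notin I$, while $g_I=0$ if $o_0\in I$. Group the sets $I$ according to one such $j$. By Cauchy–Schwarz and (A.2), $|\mathrm{Cov}(f,g)|\le D2^{-r/2}$. For large $C_0$ we conclude that
$$\alpha(1)\le J(2/3)^r+D2^{-r/2}\le T^{-2b}.$$
This proves (i) for $k<T^2$.

*Mixing at long lags.* Suppose that each clock rings at least $r$ times in $[1,k-1]$. Then the observations at times $t\le0$ and $t\ge k$ involve disjoint sets of keys, and the conditional covariance vanishes. Considering $r$ disjoint subintervals of $[1,k-1]$ gives
$$\alpha(k)\le D(1-2^{-J})^{\lfloor(k-1)/r\rfloor}.$$
For large $T$ this is at most $(k+1)^{-b}$ for all $k\ge T^2$. □

## Appendix B: Proofs of Lemmas 5.1 and 5.3

**Proof of Lemma 5.1.** Assume $\|g(\mathbf X)\|_s=1$ and write $\mathsf q=\mathsf q_{g(\mathbf X)}$, so that $\mathsf q(u)\le u^{-1/s}$. Put
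$$k=\lceil T^{1/(1+b)}\rceil,\qquad v=k^{-b},\qquad M=v^{-1/s}.$$
Then $M^{1-s}=Mv=v^{1-1/s}\le\epsilon_T$. Clipping $g$ to $[-M,M]$ changes the expected error by at most $2M^{1-s}$.

Split the sample into consecutive blocks of length $k$, the last possibly shorter. Let $U_j$ be the centred block sums of the clipped function, and let $\mathcal F_j$ be generated by the first $j$ blocks. Lemma A.1 gives
$$\sum_j\mathbb E|\mathbb E[U_j|\mathcal F_{j-2}]|\le4ATMv,\qquad\sum_j\mathbb EU_j^2\le8T\sum_{l=0}^{k-1}\int_0^{\alpha(l)}(\mathsf q\wedge M)^2du .$$
The number of $l<k$ with $\alpha(l)>u$ is at most $C(u\vee v)^{-1/b}$. By Lemma A.2, the expected error is therefore at most $C\epsilon_T+C(I/T)^{1/2}$, where
$$I=\int_0^1(u\vee v)^{-1/b}(\mathsf q\wedge M)^2du\le\int_0^1(u\vee v)^{-1/b-2/s}du .$$

- If $1/b+2/s<1$, then $I\le C$.
- If $1/b+2/s>1$, then $I\le Cv^{1-1/b-2/s}\le CTv^{2-2/s}$, because $v^{-1-1/b}=k^{1+b}\le CT$.
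- If $1/b+2/s=1$, Hölder's inequality with exponents $b$ and $s/2$ gives $I\le(1+\log(1/v))^{1/b}$.

In each case $(I/T)^{1/2}\le C\epsilon_T$. □

**Proof of Lemma 5.3.** The term $\zeta(c)'(\bar X-\mu)$ contributes at most $C\epsilon_T$, so it remains to treat $(L-q)^+$. Put $\sigma_i=\|X_i\|_s$ and cap line $i$ at $M\sigma_i$, where $M\ge1$. This changes the expected supremum by at most $CM^{1-s}$.

The capped retained loss is at most $M$, so only $q\in[0,M]$ matters. Then $y=(L-q)/M\in[-1,1]$. It is a linear form in $(1-c,q/M)\in[0,1]^{p+1}$, and the sup norms of its coefficients sum to at most $2$.

By Jackson's theorem, for every $k\ge1$ some polynomial $\Pi$ of degree at most $k$ satisfies $|\Pi(y)-y^+|\le C/k$ on $[-1,1]$. Its Chebyshev coefficients are bounded by $C$. The absolute values of the coefficients of the $j$th Chebyshev polynomial sum to at most $3^j$.

Hence $\Pi(y)$ is a polynomial in $(1-c,q/M)$ whose coefficients are functions of $\mathbf X$ with sup norms summing to at most $C6^k$. Apply Lemma 5.1 to each coefficient. The expected supremum is then at most
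$$C\big(M^{1-s}+M/k+M6^k\epsilon_T\big).$$
Choose $k=\lceil\kappa\log eT\rceil$, with $\kappa$ so small that $6^k\le C\epsilon_T^{-1/2}$, and take $M=k^{1/s}$. □
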